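# Does Learning from a Yes/No Oracle Require Boosting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis and Golowich showed that a partial concept class of VC dimension $d$ can be PAC learned using an oracle that only reports whether a dataset is realizable. They also showed that it can be learned agnostically using an oracle that only reports the minimum empirical risk. Their proof builds a weak learner from a random walk on the one-inclusion graph and then boosts it. We give a short, direct proof of both statements. Our learner deletes the training examples one at a time, and whenever the remaining data allow both labels for the deleted point, it puts the point back with a random label. The analysis consists of three elementary lemmas, which cover the realizable and agnostic settings at once. It also lowers the dependence on the dimension from $\tilde O(d^3)$ to $\tilde O(d)$, so these weak oracles cost at most logarithmic factors in sample complexity.

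## 1 Introduction

A learning algorithm usually accesses its concept class through *empirical risk minimization* (ERM): it submits a dataset and receives a concept that fits it best. Daskalakis and Golowich [DG24] proved that much shorter answers suffice. In the realizable setting, it is enough to be told whether some concept fits the dataset (a *weak consistency oracle*). In the agnostic setting, it is enough to be told how well the best concept fits (a *weak ERM oracle*). Their theorem holds even for *partial* concept classes, where uniform convergence fails and ERM itself does not learn [AHHM21].

Their proof, like the earlier arguments for total classes [HW95, Vad17, KL18], first obtains a small advantage over random guessing and then amplifies it by boosting. In this paper we ask whether the oracle can be used to reach small error directly. We show that it can, with one pass over the sample.

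### 1.1 Overview of results

Let $\mathcal H$ be a partial concept class of VC dimension at most $d$. We prove the main theorem of [DG24] (their Theorem 3.1) in a stronger form.

- In the realizable setting, $\mathcal H$ can be learned with a weak consistency oracle from $\tilde O((d+\log(1/\delta))/\epsilon)$ examples (first part of Theorem 3.1).
- In the agnostic setting, $\mathcal H$ can be learned with a weak ERM oracle from $\tilde O((d+\log(1/\delta))/\epsilon^2)$ examples (second part of Theorem 3.1).

The oracle complexity is polynomial in both cases. The bounds of [DG24] have $d^3\log(1/\delta)$ in place of $d+\log(1/\delta)$. Ours match, up to logarithmic factors, the lower bounds for learners with full knowledge of $\mathcal H$ [AHHM21]. This gives a negative answer to the question in [DG24] of whether weak oracles force a polynomial loss in sample complexity. The same proof also improves their multiclass extension (Theorem 4.1).

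**Techniques.** The learner deletes each example in turn and tries to recover its label from the data that remain. If both labels are possible, it guesses one at random and commits to the guess. Each guess at least halves, in expectation, the number of sets shattered by the concepts that agree with all guesses. Hence there are only $O(d\log n)$ guesses on a sample of size $n$. In the other rounds, the learner makes no more mistakes than the best concept makes on the sample. Finally, once the guesses are fixed, the pass *read backwards* is an online learner, so its mistakes control its true error.

The only outside facts used for Theorem 3.1 are the inequalities of Markov and McDiarmid.

**Related work: learning from random labels.** Helmbold and Warmuth [HW95] obtained a weak predictor from a single yes/no consistency query. Vadhan [Vad17] and Kothari and Livni [KL18] obtained weak learners from refutation algorithms by hybrid arguments, which replace true labels by random ones, one at a time. The shortest earlier route we know to the theorem of [DG24] substitutes such a weak learner for their random walk. That route still needs Sauer's lemma, boosting, a generalization bound for the boosted vote, and a reduction from the agnostic to the realizable setting. Our pass can be viewed as a hybrid argument that randomizes a label *only when both values are allowed*. This change gives small error immediately, in both settings.

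Prediction from ERM values on randomly labeled data also appears in the forecaster of Cesa-Bianchi and Shamir [CS11]. Zou [Zou26] recently adapted that forecaster to obtain the optimal agnostic sample complexity for partial classes, which is sharper than ours by logarithmic factors. That proof uses chaining and a conversion from leave-one-out bounds to PAC bounds. Its learner, as stated, averages over exponentially many relabelings, and its guarantee is the $1/\epsilon^2$ rate.

**Related work: the ingredients.** Testing whether both labels remain possible is the basic step of disagreement-based active learning [CAL94]. In that setting, [DHM07] also treats self-assigned labels as hard constraints on ERM. Inequality (2) below is the inductive step of Pajor's proof of Sauer's lemma [Paj85], and [AHHM21] use it for a halving argument on partial classes. Lemma B.3 combines online-to-batch conversion [Lit89] with the union bound behind sample compression [LW86]. What we believe to be new is Algorithm 1, together with the observation that it can be analyzed in reverse.

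**Open questions.** We do not know whether the remaining logarithmic factors can be removed in the realizable setting. We also do not treat the regression results of [DG24], and it would be interesting to find an equally direct argument for agnostic regression.

## 2 Preliminaries

A *partial concept class* is a nonempty set $\mathcal H\subseteq\{0,1,*\}^{\mathcal X}$. The value $*$ means "undefined" and always counts as a mistake. A set $A\subseteq\mathcal X$ is *shattered* by $\mathcal F\subseteq\mathcal H$ if every map $A\to\{0,1\}$ is the restriction of a member of $\mathcal F$. In particular, every nonempty $\mathcal F$ shatters the empty set. The *VC dimension* of $\mathcal H$ is the largest size of a set that it shatters.

A *dataset* $R$ is a finite list of examples in $\mathcal X\times\{0,1\}$, possibly with repetitions. We write $R+(x,b)$ for $R$ with one example appended. Counting with multiplicity, let
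$$L(R):=\min_{h\in\mathcal H}\ \sum_{(x,y)\in R}\mathbf 1\{h(x)\neq y\}.$$
A concept attaining this minimum is a *minimizer* of $R$, and $R$ is *realizable* if $L(R)=0$. As usual, we assume that the functions of the data we consider are measurable.

### 2.1 PAC learning

We use the definitions of [AHHM21, DG24]. For a distribution $P$ on $\mathcal X\times\{0,1\}$, let
$$\mathrm{er}_P(h):=\Pr_{(x,y)\sim P}(h(x)\ne y),\qquad \mathrm{er}_P(\mathcal H):=\lim_{n\to\infty}\frac{\mathbb E_{S\sim P^n}[L(S)]}{n}.$$
The distribution $P$ is *realizable* if, for every $n$, a sample $S\sim P^n$ is almost surely realizable.

A learner receives an i.i.d. sample, a string of random bits and a point $x$. It accesses $\mathcal H$ only through an oracle $\mathcal O$, and it outputs a label. Fixing the sample and the bits therefore fixes a hypothesis $H:\mathcal X\to\{0,1\}$. The *oracle complexity* is the total size of the queries needed to compute one value $H(x)$, including those made in training.

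**Definition 2.1 (PAC learning with an oracle).** The learner *$(\mathcal O;\epsilon,\delta)$-PAC learns* $\mathcal H$ if, for every realizable $P$, we have $\mathrm{er}_P(H)\le\epsilon$ with probability at least $1-\delta$. It does so *agnostically* if, for every $P$, we have $\mathrm{er}_P(H)\le\mathrm{er}_P(\mathcal H)+\epsilon$ with probability at least $1-\delta$.

### 2.2 Oracles

**Definition 2.2 (Weak oracles).** On input $R$, the *weak consistency oracle* $\mathcal O^{\mathsf{con}}$ reports whether $L(R)=0$. The *weak ERM oracle* $\mathcal O^{\mathsf{erm}}$ reports $L(R)/|R|$.

We use the oracles only to perform the following test.

**Definition 2.3 (Allowed labels).** A dataset $R$ *allows* the example $(x,b)$ if some minimizer $h$ of $R$ has $h(x)=b$. The *hypothesis of $R$* is
$$h_R(x):=\mathbf 1\{R\text{ allows }(x,1)\}.$$

Since mistake counts are integers,
$$L(R+(x,b))=\begin{cases}L(R)&\text{if $R$ allows $(x,b)$,}\\ L(R)+1&\text{otherwise.}\end{cases}\tag{1}$$
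The test therefore takes at most two calls to $\mathcal O^{\mathsf{erm}}$. When $R$ is realizable, it takes one call to $\mathcal O^{\mathsf{con}}$.

## 3 Learning partial concept classes in one pass

**Theorem 3.1 (Learning with weak oracles).** For all $\epsilon,\delta\in(0,1)$ and every integer $d\ge1$, there are algorithms $\mathsf{Alg}^{\mathsf R}$ and $\mathsf{Alg}^{\mathsf A}$ such that the following hold for every partial concept class $\mathcal H$ of VC dimension at most $d$.

1. $\mathsf{Alg}^{\mathsf R}$ $(\mathcal O^{\mathsf{con}};\epsilon,\delta)$-PAC learns $\mathcal H$, with sample complexity $n=\tilde O\big(\frac{d+\log(1/\delta)}{\epsilon}\big)$ and oracle complexity $O(n^3)$.
2. $\mathsf{Alg}^{\mathsf A}$ $(\mathcal O^{\mathsf{erm}};\epsilon,\delta)$-PAC learns $\mathcal H$ agnostically, with sample complexity $n=\tilde O\big(\frac{d+\log(1/\delta)}{\epsilon^2}\big)$ and oracle complexity $O(n^4)$.

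Here $\tilde O(\cdot)$ suppresses powers of $\log d$, $\log(1/\epsilon)$ and $\log\log(1/\delta)$. Both algorithms call the procedure `Sweep` below, which produces $n$ hypotheses whose average error is small. $\mathsf{Alg}^{\mathsf R}$ takes their majority vote, and $\mathsf{Alg}^{\mathsf A}$ picks the best of them on fresh data (Appendix C).

### 3.1 Deleting and guessing

> **Algorithm 1:** `Sweep`
>
> **Input:** a sample $S=((x_1,y_1),\dots,(x_n,y_n))$.
>
> 1. Set $R\leftarrow S$ and $G\leftarrow\emptyset$.
> 2. For $t=1,\dots,n$:
>    - **Delete.** Remove the $t$-th example of $S$ from $R$. Set $R_t\leftarrow R$ and $h_t\leftarrow h_{R_t}$.
>    - **Guess.** If $R_t$ allows both $(x_t,0)$ and $(x_t,1)$, then draw a fair bit $w_t$, append $n+1$ copies of $(x_t,w_t)$ to $R$, and add $t$ to $G$.
> 3. Return $h_1,\dots,h_n$, represented by the datasets $R_1,\dots,R_n$.

We call the examples $(x_t,w_t)$, for $t\in G$, the *guesses*. Each is repeated $n+1$ times so that it outweighs the entire sample.

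**Theorem 3.2 (Average error of `Sweep`).** Let $\mathcal H$ have VC dimension at most $d$, let $P$ be any distribution, and let $\eta,\delta\in(0,1)$. Put
$$k:=d\log_2(n+1)+\log_2(1/\delta),\qquad \Delta:=\frac{3k\ln(2n+1)}{n}.$$
With probability at least $1-2\delta$ over $S\sim P^n$ and the random bits,
$$\frac{1-\eta}{n}\sum_{t=1}^n\mathrm{er}_P(h_t)\le\frac{L(S)}{n}+\frac{\Delta}{\eta}.$$

**Analyzing `Sweep`.** The proof, given in Appendix B, makes three observations.

First, a mistake $h_t(x_t)\ne y_t$ in a round without a guess means that the deletion lowered $L(R)$. This can happen at most $L(S)$ times.

Second, there are few guesses. This is where the random labels are needed. Suppose that $\mathcal H$ consists of the total concepts taking the value $1$ at most once, and that $S$ consists of distinct points labeled $0$. If we put back the true labels, both labels would be allowed in every round. With random labels, the guessing stops as soon as a $1$ is drawn.

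Third, $R_t$ consists only of guesses and of the examples *after* $t$. Suppose that the positions and labels of the guesses are fixed in advance, and that the sample is revealed from last to first. Then, for $t\notin G$, the example $(x_t,y_t)$ is a fresh test point for $h_t$. Since there are few guesses, a union bound over their positions and labels is cheap.

## 4 Extension to multiclass classes

For $\mathcal H\subseteq[K]^{\mathcal X}$ with $K\ge2$, learning and the two oracles are defined as above, with labels in $[K]$. The *Natarajan dimension* of $\mathcal H$ is the largest $d$ for which the restriction of $\mathcal H$ to some $d$ points contains a product of $d$ two-element sets. The following result strengthens [DG24, Theorem 4.1], which has $d^3\log^4(K/\delta)$ in place of $D$.

**Theorem 4.1 (Multiclass learning with weak oracles).** Let $D:=(d\log K+\log(1/\delta))\log K$. Classes $\mathcal H\subseteq[K]^{\mathcal X}$ of Natarajan dimension at most $d$ are $(\mathcal O^{\mathsf{con}};\epsilon,\delta)$-PAC learnable from $n=\tilde O(D/\epsilon)$ examples. They are $(\mathcal O^{\mathsf{erm}};\epsilon,\delta)$-PAC learnable agnostically from $n=\tilde O(D/\epsilon^2)$ examples. In both cases the oracle complexity is $K\cdot\mathrm{poly}(n)$.

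Here $\tilde O(\cdot)$ also suppresses powers of $\log\log K$. The few changes to the proof are given in Appendix D.

## A A helpful lemma

The following standard inequality is needed only in the agnostic setting.

**Lemma A.1 (McDiarmid's inequality; [McD89]).** Let $f$ be a function of $n$ independent random variables that changes by at most $1/n$ when any one of them is changed. Then $\Pr(f>\mathbb E f+\eta)\le e^{-2n\eta^2}$ for all $\eta>0$.

## B Proof of Theorem 3.2

### B.1 Counting mistakes and guesses

In this subsection, $S$ is an arbitrary fixed sample of size $n$.

**Lemma B.1 (Few mistakes).** The value $L(R)$ never increases during `Sweep`, and
$$\sum_{t\notin G}\mathbf 1\{h_t(x_t)\ne y_t\}\le L(S).$$

*Proof.* A deletion cannot increase $L(R)$. Appending copies of an allowed example leaves $L(R)$ unchanged, since some minimizer is correct on them.

Let $t\notin G$. If $R_t$ allows $(x_t,y_t)$, then it does not allow $(x_t,1-y_t)$, and so $h_t(x_t)=y_t$. By (1), a mistake in round $t$ therefore implies $L(R_t+(x_t,y_t))=L(R_t)+1$. In other words, the deletion in round $t$ lowered $L(R)$ by one. Since $L(R)$ starts at $L(S)$ and is nonnegative, this happens at most $L(S)$ times. ∎

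**Lemma B.2 (Few guesses).** Over the random bits of `Sweep`, $\mathbb E\big[2^{|G|}\big]\le(n+1)^d$.

*Proof.* For $\mathcal F\subseteq\mathcal H$, let $s(\mathcal F)$ be the number of subsets of $\{x_1,\dots,x_n\}$ shattered by $\mathcal F$. Such subsets have size at most $d$, so $s(\mathcal H)\le(n+1)^d$. For any $t$, the subclasses $\mathcal F_b:=\{h\in\mathcal F:h(x_t)=b\}$ satisfy
$$s(\mathcal F_0)+s(\mathcal F_1)\le s(\mathcal F).\tag{2}$$
Indeed, a set $A$ shattered by $\mathcal F_0$ or $\mathcal F_1$ omits $x_t$ and is shattered by $\mathcal F$. If $A$ is shattered by both, then $\mathcal F$ also shatters $A\cup\{x_t\}$.

At any point of the run, let $\mathcal F$ be the set of concepts that agree with all guesses made so far, and consider the quantity $2^{|G|}s(\mathcal F)$. It starts at $s(\mathcal H)$ and changes only at a guess. A guess doubles the first factor and replaces $\mathcal F$ by $\mathcal F_0$ or $\mathcal F_1$ with equal probability. By (2), the expectation of this quantity never increases.

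At the end, $L(R)\le L(S)\le n$ by Lemma B.1, while each guess appears at least $n+1$ times in $R$. Every minimizer of $R$ therefore lies in $\mathcal F$, so $s(\mathcal F)\ge1$. Hence $\mathbb E[2^{|G|}]\le s(\mathcal H)\le (n+1)^d$. ∎

### B.2 Reading the sample backwards

**Lemma B.3 (From mistakes to error).** With probability at least $1-\delta$ over $S\sim P^n$, every run of `Sweep` on $S$ with $|G|\le k$ satisfies
$$(1-\eta)\sum_{t\notin G}\mathrm{er}_P(h_t)\le\sum_{t\notin G}\mathbf 1\{h_t(x_t)\ne y_t\}+\frac{k\ln(2n+1)+\ln(1/\delta)}{\eta}.$$

*Proof.* Before drawing $S$, fix a set $G\subseteq[n]$ with $|G|\le k$ and bits $w\in\{0,1\}^G$. There are at most $(2n+1)^k$ such pairs. For this pair, *define* $R_t$ to consist of the examples $(x_i,y_i)$ with $i>t$, together with $n+1$ copies of $(x_i,w_i)$ for each $i\in G$ with $i<t$. Put
$$p_t:=\mathrm{er}_P(h_{R_t}),\qquad M_t:=\mathbf 1\{h_{R_t}(x_t)\ne y_t\}.$$
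These are defined for every $S$. We do not condition on the algorithm producing $(G,w)$.

Reveal the examples indexed by $G$ first, and then the others in decreasing order of index. For $t\notin G$, the dataset $R_t$ is determined before $(x_t,y_t)$ is revealed. Hence
$$\mathbb E\big[e^{\eta p_t}(1-\eta)^{M_t}\ \big|\ \text{examples revealed earlier}\big]=e^{\eta p_t}(1-\eta p_t)\le1.$$
It follows that $\prod_{t\notin G}e^{\eta p_t}(1-\eta)^{M_t}$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ this product is at most $(2n+1)^k/\delta$ for all pairs $(G,w)$ at once. Taking logarithms,
$$\eta\sum_{t\notin G}p_t\le\ln\Big(\frac1{1-\eta}\Big)\sum_{t\notin G}M_t+k\ln(2n+1)+\ln\frac1\delta .$$
Now multiply by $(1-\eta)/\eta$ and use $\ln\frac1{1-\eta}\le\frac{\eta}{1-\eta}$. The lemma follows, because the datasets $R_t$ of an actual run are exactly those defined from its own pair $(G,w)$. ∎

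*Proof of Theorem 3.2.* By Lemma B.2 and Markov's inequality, $\Pr(|G|>k)\le(n+1)^d2^{-k}=\delta$. So with probability at least $1-2\delta$, we have both $|G|\le k$ and the inequality of Lemma B.3. Using Lemma B.1, and $\mathrm{er}_P(h_t)\le1$ for $t\in G$, we get
$$(1-\eta)\sum_{t=1}^n\mathrm{er}_P(h_t)\le k+L(S)+\frac{k\ln(2n+1)+\ln(1/\delta)}{\eta}\le L(S)+\frac{n\Delta}{\eta}.$$
The last step uses $\ln(1/\delta)\le k$ and $\ln(2n+1)\ge1$. ∎

## C Proof of Theorem 3.1

We obtain failure probability at most $3\delta$, which suffices after replacing $\delta$ by $\delta/3$. Let $k$ and $\Delta$ be as in Theorem 3.2. For any $\alpha\in(0,1)$, we can ensure $\Delta\le\alpha$ by taking $n=\tilde O((d+\log(1/\delta))/\alpha)$. Every oracle query below has size $O(n^2)$.

**Realizable setting.** Choose $n$ so that $\Delta\le\epsilon/8$. The algorithm $\mathsf{Alg}^{\mathsf R}$ runs `Sweep` and outputs the majority vote $H$ of $h_1,\dots,h_n$, breaking ties toward $0$.

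Almost surely $L(S)=0$, and then every $R_t$ is realizable by Lemma B.1. Each test of whether $R_t$ allows an example is thus one call to $\mathcal O^{\mathsf{con}}$. Running `Sweep` and evaluating $H(x)$ takes $3n$ calls, so the oracle complexity is $O(n^3)$.

Whenever $H$ errs, at least half of the $h_t$ err. By Theorem 3.2 with $\eta=1/2$, with probability at least $1-2\delta$,
$$\mathrm{er}_P(H)\le\frac2n\sum_{t=1}^n\mathrm{er}_P(h_t)\le8\Delta\le\epsilon .$$

**Agnostic setting.** Let $\eta:=\epsilon/5$, and choose $n$ so that $\Delta\le\eta^2$. The algorithm $\mathsf{Alg}^{\mathsf A}$ uses $2n$ examples. It runs `Sweep` on the first half $S$, and outputs a hypothesis $H\in\{h_1,\dots,h_n\}$ with the fewest mistakes on the second half $S'$. This takes $O(n^2)$ calls to $\mathcal O^{\mathsf{erm}}$, so the oracle complexity is $O(n^4)$.

Since errors are at most $1$, Theorem 3.2 gives, with probability at least $1-2\delta$,
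$$\min_t\mathrm{er}_P(h_t)\le L(S)/n+2\eta.\tag{3}$$

If a sample of size $rn$ is cut into $r$ blocks of size $n$, its value of $L$ is at least the sum of the values of the blocks. Taking expectations and letting $r\to\infty$ shows that $\mathbb E[L(S)]/n\le\mathrm{er}_P(\mathcal H)$. By Lemma A.1, both of the following hold except with probability $(2n+1)e^{-2n\eta^2}$:

- $L(S)/n\le\mathrm{er}_P(\mathcal H)+\eta$.
- For every $t$, the fraction of $S'$ on which $h_t$ errs is within $\eta$ of $\mathrm{er}_P(h_t)$.

This failure probability is at most $\delta$, because $n\eta^2\ge3k\ln(2n+1)$ and $k\ge1+\ln(1/\delta)$. Together with (3), we obtain, with probability at least $1-3\delta$,
$$\mathrm{er}_P(H)\le\min_t\mathrm{er}_P(h_t)+2\eta\le\mathrm{er}_P(\mathcal H)+5\eta=\mathrm{er}_P(\mathcal H)+\epsilon.\qquad∎$$

## D Multiclass classification

*Proof of Theorem 4.1.* Let $h_R(x)$ be the smallest label that $R$ allows at $x$. Let `Sweep` guess whenever $R_t$ allows at least two labels at $x_t$, choosing between the two smallest with a fair bit. This multiplies the number of oracle calls by at most $K$. The three lemmas carry over as follows.

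- Lemma B.1 is unchanged. If $t\notin G$ and $y_t$ is allowed, then it is the only allowed label, so $h_t(x_t)=y_t$.
- In Lemma B.2, let $s(\mathcal F)$ be the number of distinct restrictions of members of $\mathcal F$ to $\{x_1,\dots,x_n\}$. Inequality (2) is then immediate for any two distinct labels. Natarajan's lemma [SB14, Lemma 29.4] states that a class of Natarajan dimension at most $d$ has at most $(nK^2)^d$ restrictions to $n$ points. Hence $\mathbb E[2^{|G|}]\le(nK^2)^d$.
- In Lemma B.3, we have $w\in[K]^G$, so there are at most $(Kn+1)^k$ pairs $(G,w)$.

Theorem 3.2 therefore holds with $k=d\log_2(nK^2)+\log_2(1/\delta)$ and $\Delta=3k\ln(Kn+1)/n$. We can ensure $\Delta\le\alpha$ with $n=\tilde O(D/\alpha)$, and the argument of Appendix C applies with a plurality vote in place of the majority vote.

For multiclass classes, [DG24] define realizability and the agnostic benchmark through $\inf_{h\in\mathcal H}\mathrm{er}_P(h)$. The conclusion holds for those definitions as well, since $\mathbb E[L(S)]/n\le\inf_{h\in\mathcal H}\mathrm{er}_P(h)$. ∎
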